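# On the Monotonicity of the Dither-Quantized Gaussian Channel in the Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a finer dithered quantizer at the output of a Gaussian channel is always better. The quantizers have infinitely many levels, and the dither is known only to the decoder. For every code, every noise covariance, and every lattice quantizer with a convex cell, the optimal block error probability is shown to be nondecreasing in the step size. Likewise, the mutual information is nonincreasing for every input. Data processing does not explain this: with unconstrained inputs, the finer channel is less noisy than the coarser one only if the cell is a parallelepiped and the ratio of the step sizes is an integer. For independent Gaussian noise samples, dithered uniform quantization is further shown to be optimal, for every code, among independent shift-invariant threshold quantizers of given density. In contrast, for every noninteger ratio there is a channel with correlated Gaussian noise whose capacity strictly decreases when just one of its scalar quantizers is refined by that ratio.

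## 1 Introduction

We examine how a Gaussian channel followed by a dithered quantizer depends on the quantizer's step size $\Delta$. Koch [1] showed that the capacity of the scalar channel tends to the unquantized capacity as $\Delta\downarrow0$ and to zero as $\Delta\to\infty$. Atrsaei, Sarkiss, and Wigger [2] gave bounds at fixed $\Delta$. Neither work addresses whether performance is monotone between the two limits.

One might expect monotonicity to follow from the data processing inequality. This works for a scalar quantizer whose step is multiplied by an integer, because the coarse cells are then unions of fine cells. For other factors, the coarser quantizer can see things that the finer one misses. For example, let a noiseless input be uniform on $\{0,1,2,3\}$. Its parity is decided with error probability $3/8$ when $\Delta=2$, but with error probability $1/3$ when $\Delta=3$.

The closest earlier results are one-dimensional. Translated to channels, Lemmas 6 and 8 of Varjú [3] give monotonicity of the mutual information for integer ratios and in the absence of noise, respectively. Lehmann [4] observed that uniform location experiments are ordered for all decision problems only at integer ratios, and he introduced a weaker order for monotone decision problems. For log-concave location families this is the dispersive order, which is preserved by adding log-concave noise [5]. Cheng and Kim [6] proved that mutual information and weighted $p$-norm criteria respect Lehmann's order for finite experiments. Up to discretization, monotonicity for scalar quantizers in independent noise can be assembled from these facts. That route needs monotone likelihood ratios, so it does not reach vector quantizers or correlated noise, such as the noise in an oversampled receiver.

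We prove four results.

1. In Gaussian noise of any covariance, shrinking a convex lattice cell never increases the optimal block error probability of any code, and never decreases the mutual information (Theorem 1).
2. The finer channel is less noisy in the sense of Körner and Marton [7] only for parallelepipeds and integer ratios (Theorem 2). For the hexagonal quantizer, it is not less noisy for any pair of distinct step sizes.
3. In independent Gaussian noise, evenly spaced thresholds are optimal for every code among independent shift-invariant threshold sets of given density (Theorem 3).
4. In correlated Gaussian noise, refining just one of several scalar quantizers can reduce capacity. If the noise is merely log-concave, refining all of them can reduce capacity too (Theorem 4).

Several ideas come from elsewhere. The proof of Theorem 1 uses a continuity equation with a conditional-mean velocity, as in Aishwarya and Li [8]. It leads to a sum over pairs of codewords that resembles Csikós's formula for unions of balls [9]. The sign of each term comes from the Baillon–Haddad inequality [10]. Theorem 3 uses a quadrangle inequality that He, Cai, Song, and Mei [11] established for $\alpha$-mutual information, and which we extend to a larger class of criteria. In related work, Goyal [12] compared random and evenly spaced thresholds in source coding, and Nam and Lee [13] showed that finite-level quantization at an eavesdropper can be exploited for secrecy.

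Section 2 sets up the model. Section 3 treats a common step size, and Section 4 treats quantizers that are changed one at a time. Section 5 closes with a discussion. Two approximation lemmas are proved in the appendices.

## 2 Channel Model and Performance Criteria

A *code* consists of a message $M\in\{1,\dots,\mathsf M\}$ with probabilities $p_i>0$ and codewords $x_1,\dots,x_{\mathsf M}\in\mathbb R^n$. The input $X=x_M$ is corrupted by an independent zero-mean Gaussian vector $N$, whose covariance is arbitrary and may be singular. Logarithms are natural, and $\phi_s$ denotes the $\mathcal N(0,s^2I)$ density.

Let $K=-K$ be a convex polytope whose translates by a lattice $\Lambda$ tile $\mathbb R^n$. By a theorem of Minkowski, every convex lattice cell has this form up to translation. The quantizer $q_\Delta$ maps $y$ to the point $\lambda\in\Delta\Lambda$ with $y-\lambda\in\Delta K$. The dither $D$ is uniform on $\Delta K$, independent of $(M,N)$, and known to the decoder.

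The vector $Y_\Delta=q_\Delta(X+N+D)-D$ determines the dither and the quantizer output almost surely, since $D\equiv-Y_\Delta$ modulo $\Delta\Lambda$. By the dithering lemma [14, Ch. 4],

$$Y_\Delta=X+N+\Delta U, \tag{1}$$

where $U$ is uniform on $K$ and independent of $(M,N)$. The channel of [1] has $K=[-\frac12,\frac12]^n$ and white noise. We write $C_\Delta(\mathsf P,\mathsf A)$ for its capacity under the constraints $\mathbb E[X^2]\le\mathsf P$ and $|X|\le\mathsf A$.

Call $\Phi:[0,\infty)^{\mathsf M}\to\mathbb R$ *admissible* if it is continuous, positively homogeneous of degree one, and submodular:

$$\Phi(w\vee w')+\Phi(w\wedge w')\le\Phi(w)+\Phi(w').$$

Here $\vee$ and $\wedge$ are the componentwise maximum and minimum. The *score* of an observation $Y$ is

$$\mathcal S_\Phi(Y)=\mathbb E\big[\Phi\big(P_{M|Y}(\cdot\,|Y)\big)\big].$$

The following functions are admissible.

- The function $\max_iw_i$. Its score is the optimal probability of correct decoding.
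- The sum of the $L$ largest components, which equals $\int_0^\infty\min\{L,\#\{i:w_i>r\}\}\,dr$. Its score is the optimal success probability of list decoding with list size $L$.
- The function $\sum_iw_i\log(w_i/\sum_jw_j)$. Its score is $-H(M|Y)$.

Subscripts on $\Phi$ denote partial derivatives. We call $\Phi$ *smooth* if it is infinitely differentiable on $(0,\infty)^{\mathsf M}$ and both $|w_i\Phi_i|$ and $|w_iw_j\Phi_{ij}|$ are at most a constant times $\|w\|_1$.

**Lemma 1.** *Every admissible function is a limit of smooth admissible functions, uniformly on the probability simplex.*

The proof is in Appendix A. It therefore suffices to compare scores for smooth $\Phi$.

For such $\Phi$, submodularity gives $c_{ij}(w):=-w_iw_j\Phi_{ij}(w)\ge0$ for $i\ne j$, and homogeneity gives $\sum_jw_j\Phi_{ij}(w)=0$. Hence, for all $\alpha,\beta\in\mathbb R^{\mathsf M}$,

$$\sum_{i,j}w_iw_j\Phi_{ij}(w)\,\alpha_i\beta_j=\sum_{i<j}c_{ij}(w)(\alpha_i-\alpha_j)(\beta_i-\beta_j). \tag{2}$$

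Taking $\alpha=\beta$ shows that $\Phi$ is convex.

The next lemma, proved in Appendix B, carries inequalities for mutual information from finitely supported inputs to general ones.

**Lemma 2.** *Fix a channel, and let $I(P)$ be its mutual information under the input distribution $P$. If $\hat P_m$ is the empirical distribution of $m$ independent samples from $P$, then $\mathbb E[I(\hat P_m)]\to I(P)$.*

## 3 A Common Step Size

In this section the whole cell is scaled. We show that performance is monotone in the scale, and we determine when data processing accounts for this.

### 3.1 Main Results

**Theorem 1.** *In the channel (1), let the Gaussian covariance and the convex cell $K$ be arbitrary. For every code and every admissible $\Phi$, the score $\mathcal S_\Phi(Y_\Delta)$ is nonincreasing in $\Delta>0$. For every distribution of $X$, so is $I(X;Y_\Delta)$.*

The proof is in Section 3.2. It applies whenever $U$ is uniform on a convex body.

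**Corollary 1.** *Under input constraints that do not depend on $\Delta$, the maximal mutual information of (1) is nonincreasing in $\Delta$. So is the largest code size at any given blocklength and average error probability.*

*Proof.* Optimize in Theorem 1 over the permitted inputs or codes. ∎

Since the codewords and the covariance are arbitrary, these statements cover intersymbol interference, multiple antennas, and oversampling at any fixed rate with independent dithers.

Let $\Delta<\Delta'$. The channel $Y_{\Delta'}$ is a *degraded* version of $Y_\Delta$ if it can be simulated from $Y_\Delta$ without knowing the input. The channel $Y_\Delta$ is *less noisy* than $Y_{\Delta'}$ if $I(B;Y_\Delta)\ge I(B;Y_{\Delta'})$ for every pair $(B,X)$ independent of $(N,U)$. No input constraint is imposed in these definitions.

**Theorem 2.** *For the channel (1) and $0<\Delta<\Delta'$, the following are equivalent:*

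*i) $K$ is a parallelepiped and $\Delta'/\Delta$ is an integer;*

*ii) $Y_{\Delta'}$ is a degraded version of $Y_\Delta$;*

*iii) $Y_\Delta$ is less noisy than $Y_{\Delta'}$.*

*If they fail, there is a $c>0$ with the following property. For every $\epsilon>0$, some uniform bit $B$ and Gaussian input $X$ satisfy $I(B;Y_\Delta)<\epsilon$ and $I(B;Y_{\Delta'})>c$.*

The proof is in Section 3.3. Thus the finer receiver is never worse at decoding the whole codeword, although it can be almost blind to a bit about which the coarser receiver is informed.

### 3.2 Proof of Theorem 1

Let $\Phi$ be smooth, and suppose first that the covariance is nonsingular. After an invertible linear map, $N$ is standard Gaussian and $U$ is uniform on another convex body. Define

$$f(z)=\mathbb E[\phi_1(z-\Delta U)],\qquad \psi=-\log f,\qquad v(z)=\mathbb E[U\mid N+\Delta U=z].$$

Differentiation under the expectation gives

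$$\partial_\Delta f=-\nabla\cdot(fv),\qquad \nabla\psi(z)=z-\Delta\,v(z), \tag{3}$$

and the Hessian of $\psi$ is

$$\nabla^2\psi(z)=I-\Delta^2\operatorname{Cov}(U\mid N+\Delta U=z).$$

A convolution of log-concave densities is log-concave [15]. Therefore $0\preceq\nabla^2\psi\preceq I$.

For $z,z'\in\mathbb R^n$, let $H$ be the average of $\nabla^2\psi$ over the segment joining them. Then $\nabla\psi(z)-\nabla\psi(z')=H(z-z')$, and (3) gives $v(z)-v(z')=(I-H)(z-z')/\Delta$. Since $0\preceq H\preceq I$,

$$\big\langle v(z)-v(z'),\,\nabla\psi(z)-\nabla\psi(z')\big\rangle=\frac1\Delta(z-z')^{\mathsf T}(H-H^2)(z-z')\ge0. \tag{4}$$

Now put $w_i(y)=p_if(y-x_i)$, $v_i(y)=v(y-x_i)$, and $\psi_i(y)=\psi(y-x_i)$. By homogeneity, $\mathcal S_\Phi(Y_\Delta)=\int\Phi(w(y))\,dy$. We also have $\partial_\Delta w_i=-\nabla\cdot(w_iv_i)$ and $\nabla w_j=-w_j\nabla\psi_j$. Consequently,

$$\begin{aligned}
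\frac{d}{d\Delta}\mathcal S_\Phi(Y_\Delta)
&=-\sum_i\int\Phi_i(w)\,\nabla\cdot(w_iv_i)\,dy\\
&=-\sum_{i,j}\int w_iw_j\Phi_{ij}(w)\,\langle v_i,\nabla\psi_j\rangle\,dy\\
&=-\sum_{i<j}\int c_{ij}(w)\,\langle v_i-v_j,\nabla\psi_i-\nabla\psi_j\rangle\,dy\;\le\;0.
\end{aligned}$$

The second line is an integration by parts. The third applies (2) to each of the $n$ coordinates, and its sign follows from (4).

To justify these operations, note that $v$ and its Jacobian are bounded and that $\nabla\psi$ grows at most linearly. Since $\Phi$ is smooth, all integrands, and also the vector fields $\Phi_iw_iv_i$, are bounded by a constant times $(1+\|y\|)\|w(y)\|_1$. This function has Gaussian decay, locally uniformly in $\Delta$.

If the covariance is singular, add independent $\mathcal N(0,\epsilon^2I)$ noise. Since $N+\Delta U$ has a density, the functions $w_i$ converge in $L^1$ as $\epsilon\downarrow0$. The scores then converge, because $\Phi$ is continuous and has linear growth.

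Finally, the score $-H(M|Y)$ gives the claim on mutual information for finitely supported inputs. Lemma 2 extends it to all inputs. ∎

### 3.3 Proof of Theorem 2

Let $\varphi_Z$ denote the characteristic function of $Z$. The first lemma shows that the zeros of $\varphi_U$ are rarely preserved by a dilation.

**Lemma 3.** *Let $U$ be uniform on a full-dimensional convex polytope $K=-K$, and let $t>1$. Suppose that $\varphi_U(\omega)=0$ implies $\varphi_U(t\omega)=0$ for all $\omega\in\mathbb R^n$. Then $t$ is an integer and $K$ is a parallelepiped.*

*Proof.* Fix a facet $F$, and scale its normal $\nu$ so that $\langle\nu,x\rangle=\pi$ on $F$. The density $\rho$ of $\langle\nu,U\rangle$ is proportional to the volume of the sections of $K$ parallel to $F$. On its support $[-\pi,\pi]$ it is even, continuous, and piecewise polynomial, and $\rho(\pi)>0$. Integration by parts gives

$$\frac s2\,\varphi_U(s\nu)=\rho(\pi)\sin(\pi s)-\int_0^\pi\rho'(u)\sin(su)\,du.$$

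The integral vanishes as $s\to\infty$ by the Riemann–Lebesgue lemma. Let $\mathcal Z=\{s>0:\varphi_U(s\nu)=0\}$, and let $d(s)$ be the distance from $s$ to the nearest integer. Then

$$d(s)\to0\quad\text{as }s\to\infty\text{ in }\mathcal Z. \tag{5}$$

By the intermediate value theorem, $\mathcal Z$ also contains points $k+\epsilon_k$ for all large integers $k$, with $\epsilon_k\to0$.

By assumption, $t\mathcal Z\subseteq\mathcal Z$. Hence (5) gives $d(tk)\to0$. Since $d(t)\le d(t(k+1))+d(tk)$, the number $t$ is an integer.

We next show that $\epsilon_k=0$ for all large $k$. By (5), for large $k$ we have $|\epsilon_k|<1/(2t)$, and every $s\in\mathcal Z$ with $s>k-1$ satisfies $d(s)<1/(2t)$. Suppose that $\epsilon_k\ne0$, and let $j$ be the least integer with $t^j|\epsilon_k|\ge1/(2t)$. Then $t^j|\epsilon_k|<1/2$. The point $t^j(k+\epsilon_k)\in\mathcal Z$ is therefore at distance at least $1/(2t)$ from the integers, a contradiction.

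It follows that $\rho$ has only finitely many nonzero Fourier coefficients on $[-\pi,\pi]$, so it agrees there with a trigonometric polynomial. On a subinterval, this trigonometric polynomial equals an algebraic polynomial. By analyticity the two agree on $\mathbb R$, and a bounded polynomial is constant. Thus all sections of $K$ parallel to $F$ have the same volume.

For $n=1$ nothing remains to be shown, so let $n\ge2$. The central section contains $\frac12F+\frac12(-F)$ and has the same volume as $F$. By the Brunn–Minkowski theorem, the average of two convex bodies of equal volume has strictly larger volume unless they are translates [16, Th. 7.1.1]. Hence $-F=F+\tau$ for some vector $\tau$. The prism $F+[0,1]\tau$ lies in $K$ and has the volume of $K$, so it equals $K$. Every facet other than $\pm F$ is therefore parallel to $\tau$.

Apply this to each pair of opposite facets $\pm F_1,\dots,\pm F_m$. We obtain normals $\nu_j$ and vectors $\tau_k$ such that $\langle\nu_j,\tau_k\rangle\ne0$ exactly when $j=k$. The normals are thus linearly independent. Since $K$ is bounded, $m=n$, and $K$ is a parallelepiped. ∎

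The second lemma turns a zero of the characteristic function into a loss of information.

**Lemma 4.** *Let $G\sim\mathcal N(0,s^2I)$ be independent of a symmetric random vector $Z$, and let $\omega\ne0$. Then*

$$\lim_{s\to\infty}\mathbb E\Big|\,\mathbb E\big[\sin\langle\omega,G\rangle\bigm|G+Z\big]\Big|=\frac2\pi|\varphi_Z(\omega)|.$$

*Proof.* The expectation is the $L^1$ norm of $y\mapsto\mathbb E[\phi_s(y-Z)\sin\langle\omega,y-Z\rangle]$. Replacing $\phi_s(y-Z)$ by $\phi_s(y)$ changes this norm by at most $\mathbb E\|\phi_s(\cdot-Z)-\phi_s\|_1$, which tends to zero. After the replacement the function equals $\varphi_Z(\omega)\phi_s(y)\sin\langle\omega,y\rangle$. The claim follows because $\int\phi_s(y)|\sin\langle\omega,y\rangle|\,dy\to2/\pi$. ∎

We now prove the theorem. Under i), $\Delta'K$ is tiled by finitely many translates of $\Delta K$. Adding a uniformly chosen translation vector to $Y_\Delta$ simulates $Y_{\Delta'}$, which gives ii). The data processing inequality then gives iii).

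Suppose that i) fails. Lemma 3 provides an $\omega$ with $\varphi_U(\Delta\omega)=0$ and $\varphi_U(\Delta'\omega)\ne0$. Let $X\sim\mathcal N(0,s^2I)$, and let $B\in\{-1,1\}$ satisfy $\mathbb E[B|X]=\sin\langle\omega,X\rangle$. This bit is uniform.

For any observation $Y$, put $\kappa=\mathbb E\big|\mathbb E[B|Y]\big|$. Pinsker's inequality and the concavity of the binary entropy function give

$$\tfrac12\kappa^2\le I(B;Y)\le\kappa\log2.$$

Let $s\to\infty$. By Lemma 4, $\kappa\to0$ for $Y=Y_\Delta$, whereas $\kappa\to\frac2\pi\varphi_N(\omega)|\varphi_U(\Delta'\omega)|>0$ for $Y=Y_{\Delta'}$. This proves the last statement of the theorem and shows that iii) fails. ∎

## 4 Individual Step Sizes

We now give each output its own scalar quantizer and change the quantizers separately. The outcome depends on whether the noise samples are independent.

### 4.1 Main Results

A *stationary quantizer* is a random, locally finite set of thresholds $\Xi\subset\mathbb R$ whose law is translation invariant. It is independent of the message and the noise. The decoder observes $\Xi$ and the component of $\mathbb R\setminus\Xi$ that contains the channel output. The *density* of $\Xi$ is the expected number of thresholds in $[0,1)$. The dithered uniform quantizer is a uniformly shifted copy of $\Delta\mathbb Z$ and has density $1/\Delta$.

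**Theorem 3.** *Let $N_1,\dots,N_n$ be independent Gaussian variables with positive variances. Let the outputs be observed through independent stationary quantizers with densities at most $1/\Delta_1,\dots,1/\Delta_n$. For every code and every admissible $\Phi$, the score is maximized by the dithered uniform quantizers with step sizes $\Delta_1,\dots,\Delta_n$. The same holds for the mutual information under every input distribution.*

The proof is in Section 4.2. For independent Gaussian noise and every code, the theorem has the following consequences.

- Refining any one uniform quantizer cannot hurt.
- One quantizer of step $\Delta$ is at least as good as $m$ independently dithered quantizers of step $m\Delta$ applied to the same sample.
- Quantizing every sample with step $\Delta'$ is at least as good as using a finer step $\Delta$ and keeping each sample independently with probability $\Delta/\Delta'$. A discarded sample corresponds to $\Xi=\varnothing$.

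The proof also limits how quickly the capacity in [1] can fall. Doubling the step size costs at most half of it, at every signal-to-noise ratio.

**Corollary 2.** *For the scalar channel of [1] and every input with finite second moment, $\Delta\mapsto\Delta\,I(X;Y_\Delta)$ is concave and nondecreasing. For $0<\Delta<\Delta'$,*

$$\frac{\Delta}{\Delta'}\,C_\Delta(\mathsf P,\mathsf A)\le C_{\Delta'}(\mathsf P,\mathsf A)\le C_\Delta(\mathsf P,\mathsf A).$$

The last theorem concerns memoryless additive-noise channels with one real input, an average-power constraint, and several outputs. Each output has its own independently dithered uniform quantizer.

**Theorem 4.** *Let $0<\Delta<\Delta'$, and suppose that $\Delta'/\Delta$ is not an integer.*

*i) There is such a channel, with nonsingular correlated Gaussian noise and all step sizes equal to $\Delta$, whose capacity strictly increases when one step size is raised to $\Delta'$.*

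*ii) There is such a channel, with two outputs and jointly log-concave noise, whose capacity strictly increases when both step sizes are raised from $\Delta$ to $\Delta'$.*

The proof is in Section 4.3. For integer ratios, data processing rules out both effects. Part i) shows that neither the common scale in Theorem 1 nor the independence of the noise in Theorem 3 can be dropped. Part ii) shows that Theorem 1 does not extend from Gaussian to log-concave noise.

### 4.2 Proof of Theorem 3 and Corollary 2

Let $\Phi$ be smooth. We first treat a single output with Gaussian noise $N$. Fix real inputs $x_1\le\dots\le x_{\mathsf M}$ and a vector $w$ of positive weights. For $a<b$, define

$$u_i(a,b)=w_i\Pr(a\le x_i+N<b),\qquad J(a,b)=\Phi\big(u(a,b)\big).$$

We claim that

$$J(a,d)+J(b,c)\le J(a,c)+J(b,d),\qquad a<b<c<d. \tag{6}$$

Write $u^-=u(a,b)$, $u^0=u(b,c)$, and $u^+=u(c,d)$. The Gaussian location family has monotone likelihood ratios, so $u_i^0/u_i^-$ and $u_i^+/u_i^0$ are nondecreasing in $i$. Let $z=u^0+ru^-+su^+$ with $r,s\in[0,1]$. Then $\alpha_i=u_i^-/z_i$ is nonincreasing in $i$, and $\beta_i=u_i^+/z_i$ is nondecreasing. By (2),

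$$\frac{\partial^2}{\partial r\,\partial s}\Phi(z)=\sum_{i<j}c_{ij}(z)(\alpha_i-\alpha_j)(\beta_i-\beta_j)\le0.$$

Integration over $[0,1]^2$ proves (6).

Next define

$$g(\ell)=\int_{-\infty}^\infty J(a,a+\ell)\,da-\ell\,\Phi(w),\qquad\ell>0.$$

This function is finite and continuous, because $\Phi$ has linear growth. It is also nonnegative. Indeed, convexity and homogeneity give $\Phi(u)\ge\langle\nabla\Phi(w),u\rangle$, with equality at $u=w$, and $\int u(a,a+\ell)\,da=\ell w$.

For $0<\delta<\ell$, apply (6) to the points $a$, $a+\delta$, $a+\ell$, $a+\ell+\delta$ and integrate over $a$. This yields

$$g(\ell+\delta)+g(\ell-\delta)\le2g(\ell),$$

so $g$ is concave. Let $\gamma_0+\gamma_1\ell$ be a supporting line of $g$ at $\ell=\Delta$. It lies above a nonnegative function on $(0,\infty)$, so $\gamma_0,\gamma_1\ge0$.

Now let $\Xi$ be stationary with density at most $1/\Delta$. Almost surely $\Xi$ is either empty or unbounded in both directions. Otherwise its largest or smallest point would define a nonzero, finite, translation-invariant measure on $\mathbb R$.

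Describe each bounded cell by its left endpoint $a$ and its length $\ell$. By stationarity, the expected counting measure of the pairs $(a,\ell)$ has the form $da\,\mu(d\ell)$. Counting left endpoints in $[0,1)$, and counting cells that contain the origin, gives

$$\int d\mu\le\frac1\Delta,\qquad\int\ell\,\mu(d\ell)=\Pr(\Xi\ne\varnothing)\le1.$$

When $\Xi=\varnothing$, the only cell is $\mathbb R$, and it contributes $J(-\infty,\infty)=\Phi(w)$. Therefore

$$\mathbb E\Big[\sum_{\text{cells }(a,b)}J(a,b)\Big]=\Phi(w)+\int g\,d\mu\le\Phi(w)+\frac{\gamma_0}\Delta+\gamma_1=\Phi(w)+\frac{g(\Delta)}\Delta. \tag{7}$$

The dithered uniform quantizer attains equality, since its measure $\mu$ is a single atom of mass $1/\Delta$ at $\ell=\Delta$.

For $n$ outputs, the score equals

$$\mathbb E\Big[\sum_{E_1,\dots,E_n}\Phi\Big(\Big(p_i\prod_{l=1}^n\Pr(x_{i,l}+N_l\in E_l)\Big)_{i=1}^{\mathsf M}\Big)\Big],$$

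where $E_l$ ranges over the cells of the $l$-th quantizer. The sum converges absolutely, again by the linear growth of $\Phi$.

Fix $k$, and fix the quantizers and cells of all other outputs. Order the messages by $x_{i,k}$ and apply (7) with

$$w_i=p_i\prod_{l\ne k}\Pr(x_{i,l}+N_l\in E_l).$$

It follows that replacing the $k$-th quantizer by the uniform one cannot lower the score. Doing this for $k=1,\dots,n$ proves the claim on scores. Lemma 2 then gives the claim on mutual information.

For Corollary 2, note that $g$ is concave for every admissible $\Phi$, by Lemma 1. Take $w=p$ and the function $\Phi$ whose score is $-H(M|Y)$. Then $g(\Delta)=\Delta\,I(X;Y_\Delta)$, and Lemma 2 extends its concavity to general inputs. A nonnegative concave function on $(0,\infty)$ is nondecreasing. Maximizing over inputs gives the left inequality, and Theorem 1 gives the right one. ∎

### 4.3 Proof of Theorem 4

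By scaling, we may assume that $\Delta=1$. In the channels below, one output carries the signal and the others help the receiver cancel noise. We first construct a disturbance that is better estimated through the coarser quantizer.

Throughout, $U,U_0,V_1,V_2,\dots$ are uniform on $[-\frac12,\frac12]$, $G\sim\mathcal N(0,s^2)$, and $N_0\sim\mathcal N(0,1)$. All these variables are independent. We write $\operatorname{mmse}(W|T)=\mathbb E[\operatorname{Var}(W|T)]$.

**Lemma 5.** *If $\Delta'>1$ is not an integer, there exist $s>0$, $m\ge1$, and $a,b\in\mathbb R^m$ such that $S=G+\sum_ka_kV_k$ and $W=\sum_kb_kV_k$ satisfy*

$$\operatorname{mmse}(W\mid S+\Delta'U)<\operatorname{mmse}(W\mid S+U).$$

*Proof.* For $t\in\{1,\Delta'\}$ and $\chi\in L^2(\phi_s)$, let

$$e_t(\chi)=\mathbb E\big[\mathbb E[\chi(G)\mid G+tU]^2\big].$$

First take $\chi(x)=\sin(2\pi x)$, and let $\kappa_t=\mathbb E\big|\mathbb E[\chi(G)\mid G+tU]\big|$. Then $\kappa_t^2\le e_t(\chi)\le\kappa_t$. Moreover, $\varphi_{tU}(2\pi)=\sin(\pi t)/(\pi t)$ vanishes for $t=1$ but not for $t=\Delta'$. By Lemma 4, we can fix $s$ so large that

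$$e_1(\chi)<e_{\Delta'}(\chi). \tag{8}$$

The functionals $e_t$ are continuous on $L^2(\phi_s)$, and odd polynomials are dense among the odd functions in this space. Hence (8) also holds for some odd polynomial $\chi$, of degree less than $2m$, say. Its Hermite expansion reads $\chi\phi_s=\sum_j\theta_j\phi_s^{(j)}$, where $j$ runs over $1,3,\dots,2m-1$. If $f_t$ denotes the density of $G+tU$, then

$$e_t(\chi)=\int\frac{\big(\sum_j\theta_jf_t^{(j)}(y)\big)^2}{f_t(y)}\,dy. \tag{9}$$

We now choose a linear combination $W$ that imitates $\chi(G)$. Let $R=\sum_{k=1}^mkV_k$. By symmetry, $\mathbb E[WR^j]=0$ for even $j$. We claim that the linear map

$$b\mapsto\big(\mathbb E[WR],\,\mathbb E[WR^3],\dots,\mathbb E[WR^{2m-1}]\big)$$

is invertible. Indeed,

$$\mathbb E[We^{zR}]=\mathbb E[e^{zR}]\sum_{k=1}^mb_kL(kz),\qquad L(z)=\frac12\coth\frac z2-\frac1z=\sum_{l\ge1}\frac{B_{2l}}{(2l)!}z^{2l-1},$$

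and the Bernoulli numbers $B_{2l}$ are all nonzero. If $b$ is in the kernel, then $\mathbb E[We^{zR}]=O(z^{2m})$ as $z\to0$. This gives $\sum_kb_kk^{2l-1}=0$ for $l=1,\dots,m$, and this Vandermonde system forces $b=0$.

For small $\delta>0$, put $S=G+\delta R$. Choose $b$ such that $\mathbb E[W(-\delta R)^j]=j!\,\theta_j$ for all odd $j<2m$. Then $\|b\|=O(\delta^{1-2m})$. Taylor's theorem, with a remainder of order $2m$, gives

$$\mathbb E[Wf_t(y-\delta R)]=\sum_j\theta_jf_t^{(j)}(y)+O(\delta)\sup_{|r|\le1}\big|f_t^{(2m)}(y-r)\big|.$$

Since $tU$ is bounded, there is a constant $c$ such that, for all $y$, all $|r|\le1$, and all $j\le2m$,

$$|f_t^{(j)}(y-r)|\le c\,e^{c|y|}\phi_s(y),\qquad f_t(y-r)\ge c^{-1}e^{-c|y|}\phi_s(y).$$

Dominated convergence and (9) now yield

$$\mathbb E\big[\mathbb E[W\mid S+tU]^2\big]=\int\frac{\big(\mathbb E[Wf_t(y-\delta R)]\big)^2}{\mathbb E[f_t(y-\delta R)]}\,dy\;\longrightarrow\;e_t(\chi)\qquad\text{as }\delta\downarrow0.$$

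The left side equals $\mathbb E[W^2]-\operatorname{mmse}(W\mid S+tU)$, and $W$ does not depend on $t$. For sufficiently small $\delta$, the lemma therefore follows from (8). ∎

The next lemma converts an estimation error into a capacity.

**Lemma 6.** *Let $W$ be bounded, and let $X$, $N_0$, and $(W,T)$ be independent. Under the constraint $\mathbb E[X^2]\le\sigma^2$, the channel $X\mapsto(X+\sigma N_0+W,\,T)$ has capacity*

$$\frac12\log2-\frac{\operatorname{mmse}(W|T)}{4\sigma^2}+o(\sigma^{-2}),\qquad\sigma\to\infty.$$

*Proof.* Put $\epsilon=1/\sigma$, $\tilde W=W-\mathbb E[W|T]$, and $\eta=\mathbb E[\tilde W^2]$. The mutual information equals

$$h(\epsilon X+N_0+\epsilon\tilde W\mid T)-h(N_0+\epsilon\tilde W\mid T). \tag{10}$$

For every $Z$ of finite variance that is independent of $N_0$, we have $I(Z;\epsilon Z+N_0)=\frac12\epsilon^2\operatorname{Var}Z+o(\epsilon^2)$ [17, Lemma 1]. This mutual information is also at most $\frac12\epsilon^2\operatorname{Var}Z$. Conditioning on $T$ and using dominated convergence, we obtain, for fixed $r>0$,

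$$h(\sqrt r\,N_0+\epsilon\tilde W\mid T)=\frac12\log(2\pi er)+\frac{\epsilon^2\eta}{2r}+o(\epsilon^2). \tag{11}$$

The first term of (10) is at most $\frac12\log\big(2\pi e(2+\epsilon^2\eta)\big)$. By (11) with $r=2$, a Gaussian input attains this bound up to $o(\epsilon^2)$. The second term of (10) is given by (11) with $r=1$. Subtracting the two proves the lemma. ∎

#### 4.3.1 Part i)

Take $a$, $b$, $S$, and $W$ from Lemma 5. Let $G_1,\dots,G_m$ be further independent $\mathcal N(0,\tau^2)$ variables. Consider the $m+2$ quantized outputs

$$\begin{aligned}
Y&=X+\sigma N_0-\textstyle\sum_kb_kG_k+U_0,\\
T_0&=G-\textstyle\sum_ka_kG_k+tU,\\
T_k&=G_k+V_k,\qquad k=1,\dots,m.
\end{aligned}$$

The Gaussian noise vector is an invertible linear function of $(N_0,G,G_1,\dots,G_m)$, so its covariance is nonsingular. The output $T_0$ has step size $t\in\{1,\Delta'\}$, and all other outputs have step size 1.

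Add $\sum_kb_kT_k$ to $Y$ and $\sum_ka_kT_k$ to $T_0$. This invertible operation turns the outputs into

$$X+\sigma N_0+(W+U_0)\qquad\text{and}\qquad T=(S+tU,\,T_1,\dots,T_m).$$

As $\tau\to\infty$, the total variation distance between the laws of $(V_k,T_k)_{k=1}^m$ and $(V_k,G_k)_{k=1}^m$ tends to zero. Since $W$ is bounded, it follows that

$$\operatorname{mmse}(W+U_0\mid T)\longrightarrow\operatorname{mmse}(W\mid S+tU)+\tfrac1{12}.$$

By Lemma 5, we can fix $\tau$ so large that the left side is strictly smaller for $t=\Delta'$ than for $t=1$. By Lemma 6, for large $\sigma$ and input power $\sigma^2$, the capacity is strictly larger for $t=\Delta'$. ∎

#### 4.3.2 Part ii)

Consider the two outputs

$$X+\sigma N_0+\gamma W+tU_0\qquad\text{and}\qquad T=S+tU,$$

both with step size $t$. The noise vector $(\sigma N_0+\gamma W,\,S)$ is a linear image of independent log-concave variables, so it is log-concave. Moreover,

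$$\operatorname{mmse}(\gamma W+tU_0\mid T)=\gamma^2\operatorname{mmse}(W\mid S+tU)+\frac{t^2}{12}.$$

By Lemma 5, for a sufficiently large constant $\gamma$ this is strictly smaller for $t=\Delta'$ than for $t=1$. Lemma 6 again gives the claim for large $\sigma$. ∎

## 5 Conclusion

In Gaussian noise, shrinking the convex cell of a dithered lattice quantizer never harms the optimal block decoding of any code. This holds even though, outside the case of parallelepipeds and integer ratios, the coarser quantizer retains information that the finer one loses.

When the noise samples are independent, scalar quantizers may also be refined one at a time, and evenly spaced thresholds are the best stationary choice. When they are correlated, refining a single quantizer can reduce capacity. Our example of this effect is an existence result, with no bound on the number of outputs or on the size of the loss. Determining both remains open.

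## Appendix A: Proof of Lemma 1

Let $\zeta_\epsilon$ be an infinitely differentiable probability density supported in $[-\epsilon,\epsilon]^{\mathsf M}$, and define

$$\Phi^\epsilon(w)=\int\Phi(w_1e^{r_1},\dots,w_{\mathsf M}e^{r_{\mathsf M}})\,\zeta_\epsilon(r)\,dr.$$

Multiplying coordinates by positive constants commutes with $\vee$ and $\wedge$, so $\Phi^\epsilon$ is admissible. By uniform continuity, $\Phi^\epsilon\to\Phi$ uniformly on the simplex as $\epsilon\downarrow0$.

In the variables $s_i=\log w_i$, the integral is a convolution, so derivatives may be placed on $\zeta_\epsilon$. Since $|\Phi(w)|$ is at most a constant times $\|w\|_1$, the same is true of every derivative of $\Phi^\epsilon$ with respect to $s$. The required bounds follow from $w_i\partial_{w_i}=\partial_{s_i}$ and $w_iw_j\partial_{w_i}\partial_{w_j}=\partial_{s_i}\partial_{s_j}-\mathbb 1\{i=j\}\partial_{s_i}$. ∎

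## Appendix B: Proof of Lemma 2

Draw the samples $X_1,\dots,X_m$, choose $X$ uniformly among them, and let $Y$ be the channel output. Then $X\sim P$, and $Y$ depends on the samples only through $X$. Hence

$$\mathbb E[I(\hat P_m)]=I(X;Y\mid X_1,\dots,X_m)\le I(X;Y)=I(P).$$

Conversely, fix finite partitions of the input and output spaces. By the strong law of large numbers, the joint cell probabilities under $\hat P_m$ converge almost surely to those under $P$. Mutual information is the supremum of its values on such partitions, so $\liminf_mI(\hat P_m)\ge I(P)$ almost surely. Fatou's lemma completes the proof. ∎
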